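# Subgradient Methods on Symmetric Spaces with a Totally Geodesic Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the minimizers of a convex function on $\mathbb R^n$ form a linear manifold, the subgradient method with non-summable diminishing step-sizes $\lambda_k$ converges to the projection of the initial point. We determine what becomes of this case of Shepilov's theorem on symmetric Hadamard manifolds. We consider Lipschitz convex functions invariant under the translations along their solution set $S$, a class containing all sums of Busemann functions and all Kempf–Ness functions that attain their minimum. The distance from the iterates to $S$ always tends to zero, but holonomy can carry them along $S$ to infinity. For the two families just named, $\sum\lambda_k^3<\infty$ guarantees convergence. Under an error bound of order $q$, it suffices that $\sum\lambda_k^p<\infty$ for some $p<2+1/q$, so steps of order $k^{-1/2}$ work for every subanalytic function in the class. Examples on positive definite matrices and on the complex hyperbolic plane show that the exponents in our theorems are optimal.

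## 1. Introduction

Let $f$ be a convex function on a Hadamard manifold $M$, with minimum $f^*$ attained on a set $S$. The subgradient method moves a prescribed distance against a subgradient:
$$x^{k+1}=\exp_{x^k}(\lambda_ks^k),\qquad s^k=-g^k/\|g^k\|,\quad g^k\in\partial f(x^k).\tag{1.1}$$
The classical requirement on the step-sizes is
$$\lambda_k>0,\qquad\lambda_k\to0,\qquad\textstyle\sum_k\lambda_k=\infty.\tag{1.2}$$

In $\mathbb R^n$, Shepilov [15] deduced $d(x^k,S)\to0$ from (1.2) in four situations: bounded iterates, bounded $S$, dimension two, and $S$ a linear manifold. In the last one $f$ is invariant under translations along $S$. All subgradients are then orthogonal to $S$, and $x^k$ converges to the projection of $x^0$.

For manifolds with curvature bounded below, Wang [16] and Ferreira, Louzeiro and Prudente [5] proved convergence of the iterates when $\sum\lambda_k^2<\infty$. Bento, Cruz Neto, Lopes and Melo [2] studied Shepilov's first two situations under (1.2) alone. They close with a sum of two Busemann functions on the Poincaré disk whose solution set is a geodesic, and they verify convergence for initial points on one perpendicular to it.

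We ask how far that example extends. *Does the method converge for every sum of Busemann functions with a minimizer on a symmetric space? More generally, what is the Riemannian form of the linear manifold case?* Sums of Busemann functions [10] and Kempf–Ness functions [11] are the objectives of scaling problems. Their gradient descent without normalization is studied in [9].

We assume that $f$ is invariant under the translations along $S$. This is automatic in Shepilov's case and for the two families above, and it cannot be omitted (Remark 3.8). We measure the shape of the sublevel sets by a condition $(E_q)$: the sublevel set through a point at small distance $d$ from $S$ contains a tube of radius $c\,d^q$ about $S$. For Lipschitz $f$ and step-sizes satisfying (1.2), we prove the following.

a. Always $d(x^k,S)\to0$. In constant curvature, $x^k$ converges to the projection of $x^0$.

b. Under $(E_1)$, the iterates converge if $\sum\lambda_k^3<\infty$. This covers sums of Busemann functions and Kempf–Ness functions.

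c. Under $(E_q)$, the iterates converge if $\sum\lambda_k^p<\infty$ for some $p<2+1/q$.

d. The exponent $3$ is optimal already for a sum of four Busemann functions. The exponent $2+1/q$ is optimal for every $q\ge1$, even among decreasing power step-sizes.

The closest work on motion along a solution set is that of Arora, Li and Panigrahi [1]. For smooth Euclidean problems with a small constant step $\lambda$, they find a drift of order $\lambda^2$ per iteration, caused by variation of the Hessian along $S$. Invariance removes that drift. What remains is a geometric phase in the sense of Guichardet [7]: a conservation law, of the kind familiar for gradient flows [12], confines the iterates to a non-integrable distribution. To control the phase in item c we prove an oscillation inequality for subgradient sequences (Proposition 3.4). Its proof adapts the mean width argument for self-contracted curves [14, 4] to sequences along which $f$ need not decrease.

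Section 2 contains the geometric and convex-analytic tools. Section 3 gives the convergence theorems and the examples, and Section 4 the concluding remarks.

## 2. Preliminaries

Throughout, $M$ is an $n$-dimensional symmetric Hadamard manifold; see [8] for background. Its curvature is at least $-\kappa^2$ for some $\kappa \geq 0$. The law of cosines of Zhang and Sra [17], with $t\coth t\le1+t$, gives for every unit vector $s\in T_xM$ and $\lambda>0$
$$d(\exp_x\lambda s,u)^2\le d(x,u)^2-2\lambda\langle s,\exp_x^{-1}u\rangle+(1+\kappa d(x,u))\lambda^2.\tag{2.1}$$
The letters $c,C$ denote positive constants that may change from line to line.

Let $S\subset M$ be a complete totally geodesic submanifold, $\pi$ the projection onto $S$, and $d_S=d(\cdot,S)$. Fix $o\in S$ and split $T_oM=\mathfrak s\oplus V$ orthogonally, with $\mathfrak s=T_oS$. We identify $v\in T_oM$ with the Killing field generating the transvections $e^{tv}$ along the geodesic $\exp_o(tv)$. The Jacobi operator is $R_v=\operatorname{ad}_v^2\ge0$.

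The transvections along geodesics of $S$ generate a group $H$ with reductive Lie algebra $\mathfrak s\oplus[\mathfrak s,\mathfrak s]$. The Iwasawa decomposition provides a subgroup $H_0\subset H$ acting simply transitively on $S$. We regard $H_0$ as a matrix group, with Lie algebra $\mathfrak h_0$. Every point of $M$ can be written uniquely and smoothly as
$$x=h\exp_oy,\qquad h\in H_0,\ y\in V,$$
and then $\pi(x)=ho$ and $d_S(x)=|y|$.

The map $x\mapsto y$ is a Riemannian submersion onto $V=H_0\backslash M$, whose quotient metric agrees with the given inner product at $0$. The squared quotient distance is
$$D(y,z)=\min_{h\in H_0}d(\exp_oy,h\exp_oz)^2.$$
It is smooth near $(0,0)$, and its mixed second derivative at $(0,0)$ is $-2\langle\cdot,\cdot\rangle$. Put $\varepsilon=1/(30(n+1))$. Integrating the mixed derivative, we find $r_0>0$ such that
$$\bigl|D(y,z)-D(a,y)-D(a,z)+2\langle y-a,z-a\rangle\bigr|\le\varepsilon|y-a||z-a|\tag{2.2}$$
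whenever $|a|,|y|,|z|\le r_0$. The case $y=z$ gives $D(a,y)\ge\frac12|y-a|^2$. We also take $r_0$ so small that $2\kappa r_0\le1$ and $|\dot y|\le2\|\dot x\|$ for curves in $\{d_S\le r_0\}$.

A piecewise smooth curve is *horizontal* if it is orthogonal to the orbits of $H$. The submanifold $S$ is *reflective* if $[[V,V],V]\subset V$, that is, if $\exp_oV$ is totally geodesic. In constant curvature every $S$ is reflective.

**Proposition 2.1.** *After decreasing $r_0$, there is a smooth $\mathfrak h_0$-valued one-form $A$ on $\{|y|\le r_0\}$, with $|A(y)|\le C|y|^2$ and $|dA(y)|\le C|y|$, such that horizontal curves in $\{d_S\le r_0\}$ satisfy*
$$\dot h=h\,A(y)\dot y.\tag{2.3}$$
*If $S$ is reflective, then $h$ is constant along every horizontal curve in $M$.*

*Proof.* Let $e=\exp_oy$ and $\beta=h^{-1}\dot h$. Horizontality implies that $\beta(e)+(d\exp_o)_y\dot y$ is orthogonal to $X(e)$ for all $X\in\mathfrak s$. By the Jacobi equation, the parallel transports of $X(e)$ and $(d\exp_o)_y\dot y$ to $o$ are
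$$\cosh\bigl(\sqrt{R_y}\bigr)X\qquad\text{and}\qquad\frac{\sinh\sqrt{R_y}}{\sqrt{R_y}}\,\dot y.$$
Since $\langle X,\dot y\rangle=0$, we obtain
$$\langle\beta(e),X(e)\rangle=-\sum_{j\ge1}\frac{4^j}{(2j+1)!}\langle X,R_y^j\dot y\rangle,\qquad X\in\mathfrak s.\tag{2.4}$$
The left side is a pairing of $\mathfrak h_0$ with $\mathfrak s$ that is nondegenerate at $y=0$. The right side vanishes to second order in $y$. Solving for $\beta$ gives (2.3).

If $S$ is reflective, then $R_yV\subset V$. The vectors $X(e)$ are therefore orthogonal to $\exp_oV$. They span its normal space, because $\cosh\sqrt{R_y}$ is invertible. Hence horizontal curves are tangent to the fibers of $\pi$. ∎

### 2.1. Convex Analysis

A vector $g\in T_xM$ is a subgradient of a convex function $f:M\to\mathbb R$ if
$$f(u)\ge f(x)+\langle g,\exp_x^{-1}u\rangle\qquad\text{for all }u\in M.\tag{2.5}$$
We use two hypotheses, the second depending on a number $q\ge1$.

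**(A)** The set $S=\arg\min f$ is a nonempty complete totally geodesic submanifold, and $f$ is invariant under $H$.

**$(E_q)$** There is $c>0$ such that $f(u)\le f(x)$ whenever $d_S(x)$ is sufficiently small and $d(u,\pi(x))\le c\,d_S(x)^q$.

Condition $(E_q)$ clearly holds if, for some $m>0$ and all small values of $d_S$,
$$c\,d_S^{\,mq}\le f-f^*\le C\,d_S^{\,m}.\tag{2.6}$$
Under (A), $f$ is Lipschitz on every tube about $S$. So an error bound $f-f^*\ge c\,d_S^{\,q}$ near $S$ already implies $(E_q)$.

The Busemann function of a unit vector $u\in T_pM$ is $B^p_u(x)=\lim_{t\to\infty}(d(x,\exp_ptu)-t)$. If $M=G/K$ for a self-adjoint matrix group $G$, the Kempf–Ness function of a vector $w\ne0$ is $gK\mapsto\log\|g^{-1}w\|$. Functions of both kinds are smooth, convex and Lipschitz. The following description of their minima is essentially classical [10, 11].

**Proposition 2.2.** *Let $f$ be a finite positive combination of Busemann or Kempf–Ness functions. If $S\neq\emptyset$, then $f$ satisfies* (A) *and $(E_1)$.*

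*Proof.* Let $o\in S$. Each summand $\varphi$ has the following property: if $\operatorname{Hess}_o\varphi(v,v)=0$, then $\varphi\circ e^{tv}-\varphi$ is constant.

Indeed, up to a constant, a Busemann function equals some $B^o_u$, whose Hessian at $o$ is $\sqrt{R_u}$. So $[u,v]=0$, and $e^{tv}$ maps the defining ray to a parallel ray. For a Kempf–Ness function we may assume that $o$ is the identity coset. Then $\varphi(\exp_otv)=\frac12\log\sum_\mu e^{-2t\mu}\|w_\mu\|^2$, where the $w_\mu$ are the components of $w$ in the eigenspaces of $v$. The second derivative vanishes only if $w$ is an eigenvector of $v$, which gives the property.

Let $\mathfrak s=\ker\operatorname{Hess}_of$. For $v\in\mathfrak s$, the difference $f\circ e^{tv}-f$ is constant. It is zero because both functions have minimum $f^*$. Thus $\exp_o\mathfrak s\subset S$. The reverse inclusion holds because $f$ is constant on the convex set $S$. Since $o\in S$ was arbitrary, (A) follows. The Hessian is positive definite on $V$, so (2.6) holds with $m=2$ and $q=1$. ∎

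## 3. Subgradient Method

### 3.1. Method

Fix step-sizes satisfying (1.2).

**Step 0.** Take $x^0\in M$ and put $k=0$.

**Step 1.** If $x^k\in S$, stop. Otherwise select any $g^k\in\partial f(x^k)$.

**Step 2.** Compute $x^{k+1}$ from (1.1), increase $k$ by one, and go to Step 1.

We consider runs that do not stop. Write $d_k=d_S(x^k)>0$, and let $y^k$ be the $V$-coordinate of $x^k$. We join the iterates by the broken geodesic $x(t)=\exp_{x^k}((t-k)\lambda_ks^k)$, $k\le t\le k+1$.

### 3.2. Convergence analysis

In this subsection we assume (A).

**Theorem 3.1.** *The curve $x(t)$ is horizontal. If $f$ is Lipschitz, or if $\liminf d_k<\infty$, then $d_k\to0$. If in addition $S$ is reflective, then $x^k\to\pi(x^0)$.*

*Proof.* Let $X$ belong to the Lie algebra of $H$. Apply (2.5) with $u=e^{tX}x^k$ and let $t\to0$ from both sides. This gives $\langle g^k,X(x^k)\rangle=0$. The inner product of a Killing field with the velocity of a geodesic is constant, so $x(t)$ is horizontal.

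Take $R=\infty$ if $f$ is Lipschitz, and a finite $R>\liminf d_k$ otherwise. In both cases the subgradients on $\{d_S\le R\}$ are bounded by some $L$. Let $0<\delta<R/2$. By invariance and compactness, $f-f^*\ge\mu\delta$ on $\{d_S=\delta\}$ for some $\mu>0$. By convexity, $f-f^*\ge\mu d_S$ on $\{d_S\ge\delta\}$. Hence (2.1) and (2.5), with $u=\pi(x^k)$, give for all large $k$
$$d_{k+1}^2\le d_k^2-\mu\lambda_kd_k/L\quad\text{if }\delta\le d_k\le R,\qquad\qquad d_{k+1}\le2\delta\quad\text{if }d_k<\delta.$$
Since $\sum\lambda_k=\infty$, we have $d_k\le2\delta$ eventually. Thus $d_k\to0$. The last assertion follows from Proposition 2.1. ∎

In particular, the example of [2] converges from every initial point.

From now on we assume $d_k\to0$, so only the convergence of $\pi(x^k)$ is in question. By (2.3), for large $k$,
$$d(\pi(x^{k+1}),\pi(x^k))\le C\lambda_k(d_k+\lambda_k)^2.\tag{3.1}$$

**Lemma 3.2.** *Assume $(E_q)$, and let $0<a\le1$ satisfy $\sum\lambda_k^{2+a/q}<\infty$. Then*
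$$\sum\lambda_kd_k^{q+a}<\infty,\qquad\sum\lambda_k^2d_k^a<\infty,\qquad\sum|d_{k+1}^3-d_k^3|<\infty.$$

*Proof.* As in [2, Theorem 2.3], we test (2.5) on a ball inside the sublevel set. Let $k$ be large, $v=\exp_{x^k}^{-1}\pi(x^k)$, and $\delta=c\,d_k^q$ with $c$ from $(E_q)$. The exponential map is $2$-Lipschitz near the origin, so $\exp_{x^k}(v-\delta s^k/2)$ lies within $\delta$ of $\pi(x^k)$. Hence $\langle s^k,v\rangle\ge\delta/2$, and (2.1) gives
$$d_{k+1}^2\le d_k^2-c\lambda_kd_k^q+2\lambda_k^2.$$
If $c\,d_k^q\ge4\lambda_k$, then $d_{k+1}\le d_k$ and $d_{k+1}^{2+a}\le d_k^{2+a}-\frac c2\lambda_kd_k^{q+a}$. Otherwise $d_k$ and $d_{k+1}$ are $O(\lambda_k^{1/q})$, and $d_{k+1}^2\le d_k^2+2\lambda_k^2$. In both cases
$$d_{k+1}^{2+a}\le d_k^{2+a}-\tfrac c2\lambda_kd_k^{q+a}+C\lambda_k^{2+a/q}.$$
Summation proves the first assertion. It also shows that $d_k^{2+a}$ has bounded variation, and hence so does $d_k^3$. Finally, $\lambda_k^2d_k^a\le\lambda_kd_k^{q+a}+\lambda_k^{2+a/q}$. ∎

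**Theorem 3.3.** *If $(E_1)$ holds and $\sum\lambda_k^3<\infty$, then $x^k$ converges to a point of $S$. In particular, this applies to every function in Proposition 2.2 and every initial point.*

*Proof.* By Lemma 3.2 with $q=a=1$, the right side of (3.1) is summable. ∎

For $q>1$ the estimate (3.1) is too crude, because it ignores cancellation between steps. We will replace length by enclosed area. To do so we first count the oscillations of $y^k$ at each scale.

In the next two propositions, $k'\le k''$ are indices with $d_k\le r\le r_0$ for all $k'\le k\le k''$, and
$$\Lambda=\sum_{k'\le k<k''}\lambda_k,\qquad\sigma=\sum_{k'\le k<k''}\lambda_k^2.$$
The constants depend only on $M$ and $S$.

**Proposition 3.4.** *Let $k'\le i_1<j_1\le i_2<j_2\le\dots<j_N\le k''$, and suppose that $|y^{j_\nu}-y^{i_\nu}|\ge\rho>0$ for every $\nu$. Then*
$$N\rho\le C(r+\sigma/\rho).$$

*Proof.* Put $\sigma_k=2\sum_{l<k}\lambda_l^2$. For indices in $[k',k'']$, apply (2.1) with $u$ the point of the orbit $H_0x^l$ nearest to $x^k$. Together with (2.5), this shows that
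$$f(x^l)\le f(x^k)\quad\Longrightarrow\quad D(y^{k+1},y^l)\le D(y^k,y^l)+\sigma_{k+1}-\sigma_k.\tag{3.2}$$
Let $\tau=\varepsilon^2\rho/4$. For unit vectors $u\in V$ define
$$W_k(u)=\max_{k\le l\le k''}\bigl(\langle u,y^l\rangle-\sigma_l/\tau\bigr).$$
This is nonincreasing in $k$, and $W_{k'}-W_{k''}\le2r+2\sigma/\tau$.

Fix one of the pairs $(i,j)$. Set
$$v_l=y^l-y^i,\qquad\ell=|v_j|\ge\rho,\qquad M_l=\max\{|v_l|,\ell\}.$$
Call $l\in[j,k'']$ *cheap* if $\sigma_l-\sigma_i\le2\tau M_l$. In that case $\sigma_l-\sigma_i\le\varepsilon^2M_l^2/2$. There are at most $\sigma/(\tau\rho)$ pairs for which $j$ is not cheap, which is within the claimed bound. So assume that $j$ is cheap.

Let $l\le m$ be cheap, and let $m'$ minimize $f(x^k)$ over $i\le k\le m$. Summing (3.2), with reference point $y^{m'}$, from $m'$ to $m$ gives
$$|v_m-v_{m'}|\le\varepsilon M_m.\tag{3.3}$$
Summing it from $i$ to $l$ and using (2.2) gives
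$$2\langle v_l,v_{m'}\rangle+\varepsilon|v_l||v_{m'}|\ge\tfrac12\bigl(|v_l|^2-\varepsilon^2M_l^2\bigr).\tag{3.4}$$
With $l=j$, inequality (3.4) yields $|v_{m'}|\ge\ell/5$. By (3.3), it follows that $M_m\le6|v_m|$ for every cheap $m$. The right side of (3.4) is therefore nonnegative for every cheap $l$. Using (3.3) again,
$$\langle v_l,v_m\rangle\ge-7\varepsilon|v_l||v_m|\qquad\text{for all cheap }l,m.$$

Put $\theta=1/(4\sqrt{n+1})$. By Carathéodory's theorem, every point in the convex hull of the vectors $v_l/|v_l|$, $l$ cheap, has squared norm at least $1/(n+1)-7\varepsilon\ge4\theta^2$. So some unit vector $u_0$ satisfies $\langle u_0,v_l\rangle\le-2\theta|v_l|$ for all cheap $l$.

Let $u$ be a unit vector with $|u-u_0|\le\theta$. For cheap $l$ we have $\langle u,v_l\rangle\le-\theta\ell/6$. For the other $l\ge j$ we have $\langle u,v_l\rangle-(\sigma_l-\sigma_i)/\tau\le-\ell$. Hence
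$$W_j(u)\le W_i(u)-\theta\rho/6$$
on a spherical cap of fixed measure. Integrating over the unit sphere and summing over the pairs completes the proof. ∎

**Proposition 3.5.** *If $E:=r^3+r\sigma\log(2+\Lambda/r)$ is smaller than a suitable constant, then $d(\pi(x^k),\pi(x^{k'}))\le CE$ for $k'\le k\le k''$.*

*Proof.* Since $d_S$ is convex, $|y(t)|\le r$ on $[k',k'']$. We first approximate $y$ uniformly by short paths, in the spirit of truncated variation [13].

Given $0<\rho\le r$, put $t_0=k'$, and let $t_{\nu+1}$ be the first time after $t_\nu$ at which $|y(t)-y(t_\nu)|=\rho$. A step with $\lambda_k>\rho/8$ contains at most $1+2\lambda_k/\rho\le C\lambda_k^2/\rho^2$ of these times. If neither $t_\nu$ nor $t_{\nu+1}$ lies in such a step, then $|y^{\lfloor t_{\nu+1}\rfloor}-y^{\lfloor t_\nu\rfloor}|\ge\rho/2$, and Proposition 3.4 bounds the number of such $\nu$. Thus the piecewise affine interpolation $y_\rho$ of $y$ at the times $t_\nu$ and $k''$ satisfies
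$$\sup|y_\rho-y|\le2\rho,\qquad\operatorname{length}(y_\rho)\le C(r+\sigma/\rho).$$
Also $\operatorname{length}(y_\rho)\le\operatorname{length}(y)\le2\Lambda$.

Let $J=\lceil\log_2(2+\Lambda/r)\rceil$. Join consecutive paths in the list
$$0,\quad y_r,\quad y_{r/2},\quad\dots,\quad y_{r/2^J},\quad y$$
by linear homotopies. This gives a homotopy $Y(\tau,t)$ inside the ball of radius $r$, with
$$\int\sup_t|Y_\tau|\,d\tau\le Cr,\qquad\iint|Y_\tau||Y_t|\,dt\,d\tau\le C(r^2+J\sigma).\tag{3.5}$$
Define $Z(\tau,t)\in H_0$ by $Z_t=Z\,A(Y)Y_t$ and $Z(\tau,k')=I$. Differentiation gives
$$\partial_t\bigl(Z_\tau Z^{-1}-Z(AY_\tau)Z^{-1}\bigr)=Z\bigl(dA(Y_\tau,Y_t)+[AY_\tau,AY_t]\bigr)Z^{-1}.$$
As long as $\sup_t\|Z-I\|\le1/2$, Proposition 2.1 therefore yields
$$\|Z_\tau\|\le Cr^2\sup_t|Y_\tau|+Cr\int|Y_\tau||Y_t|\,dt.$$
At the start of the homotopy, $Z\equiv I$. If $E$ is small, (3.5) and continuity in $\tau$ show that $\|Z-I\|\le CE$ throughout. At the end of the homotopy, $Z=h(k')^{-1}h(t)$ by (2.3). ∎

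**Theorem 3.6.** *If $(E_q)$ holds and $\sum\lambda_k^p<\infty$ for some $p<2+1/q$, then $x^k$ converges to a point of $S$.*

*Proof.* Choose $a\in(0,1)$ with $p\le2+a/q$, so that Lemma 3.2 applies. Start from a large index $k_0$. Put $r_j=d_{k_j}$, and let $k_{j+1}$ be the first $k>k_j$ with $d_k\notin(r_j/2,2r_j)$. Since $|r_{j+1}^3-r_j^3|\ge\frac78r_j^3$, the lemma gives $\sum r_j^3<\infty$.

Let $\Lambda_j,\sigma_j,E_j$ be the quantities of Proposition 3.5 for the block $I_j=[k_j,k_{j+1}-1]$ and $r=2r_j$. The lemma gives $\Lambda_j\le Cr_j^{-q-a}$, so the logarithm in $E_j$ is $O(\log(1/r_j))$. Consequently
$$E_j\le Cr_j^3+Cr_j^a\sigma_j\le Cr_j^3+C\sum_{k\in I_j}\lambda_k^2d_k^a,$$
and $\sum E_j<\infty$.

For large $j$, the projection moves by at most $CE_j$ within $I_j$. By (3.1), the step $k=k_{j+1}-1$ moves it by at most $C(r_j^3+\lambda_k^3)$, which is also summable. Hence $\pi(x^k)$ is a Cauchy sequence. ∎

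**Corollary 3.7.** *Let $f$ be Lipschitz and subanalytic and satisfy* (A). *If* (1.2) *holds and $\lambda_k=O(k^{-1/2})$, then $x^k$ converges to a minimizer.*

*Proof.* Apply the Łojasiewicz inequality [3] to $f(\exp_oy)-f^*$ on the unit ball of $V$. It gives $f-f^*\ge c\,d_S^{\,q}$ near $S$ for some $q\ge1$. Since $\sum\lambda_k^p<\infty$ for every $p>2$, Theorems 3.1 and 3.6 apply. ∎

**Remark 3.8.** Invariance cannot be omitted, even in the hyperbolic plane. Write the metric as $\cosh^2y\,d\xi^2+dy^2$, and let $f=wz^2$ with $w=10-\tanh\xi$ and $z=\sinh y$. Along unit speed geodesics $\ddot z=z$, $|\dot w|\le1$ and $|\ddot w|\le2$. Hence $f$ is convex. It satisfies $(E_1)$, and $S=\{y=0\}$.

Suppose that an infinite run converges to a point of $S$. Then $\langle s^k,\partial_\xi\rangle\asymp|y_k|$, so $\xi_{k+1}-\xi_k\asymp\lambda_k|y_k|$ and $\sum\lambda_k|y_k|<\infty$. For large $k$ we also have $\lambda_k/2\le|y_{k+1}-y_k|\le\lambda_k$, whence
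$$\lambda_k^2/4\le y_{k+1}^2-y_k^2+2\lambda_k|y_k|.$$
So convergence forces $\sum\lambda_k^2<\infty$.

### 3.3. Sharpness of the step-size conditions

The first example shows that (1.2) alone is not enough for sums of Busemann functions.

**Theorem 3.9.** *On the space of positive definite $3\times3$ matrices, with metric $\|U\|_X^2=\operatorname{tr}(X^{-1}UX^{-1}U)$, let*
$$f=2\varphi_1+\varphi_2,\qquad\varphi_i(X)=\log X_{ii}+\log(X^{-1})_{ii}.$$
*There are step-sizes $\lambda_k\asymp(k+1)^{-1/3}$ and an initial point for which the iterates leave every compact set.*

*Proof.* Each $\varphi_i$ is the sum of the Busemann functions of two opposite rays. It is nonnegative, and it vanishes exactly when $e_i$ is an eigenvector of $X$. Thus $S$ consists of the diagonal matrices.

Write $X=e^{T/2}e^Ye^{T/2}$, with $T$ diagonal and $Y$ symmetric with zero diagonal. Put $(y_1,y_2,y_3)=(Y_{23},Y_{13},Y_{12})$. Here $\pi(X)=e^T$ and $R_Y=\frac14[Y,[Y,\cdot]]$. By (2.4), the leading term of $\dot T$ on a horizontal curve is $-\frac16\operatorname{diag}[Y,[Y,\dot Y]]$. In particular,
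$$\dot T_{11}=y_2y_3\dot y_1-\tfrac13\tfrac{d}{dt}(y_1y_2y_3)+O(|y|^3|\dot y|).\tag{3.6}$$
We have $f=y_1^2+2y_2^2+3y_3^2+O(|y|^3)$ and $\operatorname{tr}Y^2=2\sum y_i^2$. So the map $X\mapsto\exp_X(-\alpha\operatorname{grad}f)$ induces a smooth map $\psi_\alpha$ of $V$ with
$$\psi_\alpha(y)_i=(1-i\alpha)y_i+O(|y|^2),\qquad i=1,2,3.$$

Let $(\alpha_1,\alpha_2,\alpha_3)=(3-\sqrt7,\,3+\sqrt7,\,2/3)$. The polynomial
$$\textstyle\prod_l(1-\alpha_lt)=(1-6t+2t^2)(1-2t/3)$$
takes the values $-1,1,-1$ at $t=1,2,3$. Since the $\alpha_l$ are distinct, the map from the parameters to these three values is a local diffeomorphism.

Put $a_j=(j+j_0)^{-1/3}$ with $j_0$ large, and $z^j=a_j((-1)^j,1,(-1)^j)$. The rescaled map $a^{-1}\psi_\alpha(ay)$ extends smoothly to $a=0$, and $a_{j+1}/a_j\to1$. By the implicit function theorem, three gradient steps with parameters $\alpha_l+o(1)$ take $z^j$ exactly to $z^{j+1}$. None of the factors $1-i\alpha_l$ vanishes, so the lengths of these steps are comparable to $a_j$. Take these lengths as $\lambda_{3j},\lambda_{3j+1},\lambda_{3j+2}$.

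To leading order, a step with parameter $\alpha$ multiplies $y_1y_2y_3$ by $\mu(\alpha)$ and contributes $-y_1y_2y_3I(\alpha)$ to $\int y_2y_3\,dy_1$, where
$$\mu(\alpha)=(1-\alpha)(1-2\alpha)(1-3\alpha),\qquad I(\alpha)=\alpha-\tfrac52\alpha^2+2\alpha^3.$$
For $\alpha=3\pm\sqrt7$ these equal $51-144\alpha$ and $54\alpha-19$, respectively. Also $\mu(\alpha_1)\mu(\alpha_2)=9$ and $I(2/3)=4/27$. Therefore
$$I(\alpha_1)+\mu(\alpha_1)I(\alpha_2)+\mu(\alpha_1)\mu(\alpha_2)I(\alpha_3)=\tfrac{280}3-36\sqrt7<0.$$
Over the $j$th triple of steps, $y_1y_2y_3$ changes by $o(a_j^3)$. By (3.6), $T_{11}$ increases by $(36\sqrt7-280/3+o(1))a_j^3$. Since $\sum a_j^3=\infty$, we conclude that $T_{11}\to\infty$. ∎

The second example treats every $q$ and uses prescribed decreasing step-sizes.

**Theorem 3.10.** *For each $q\ge1$ there is a Lipschitz convex function on the complex hyperbolic plane, satisfying* (A) *and $(E_q)$, with the following property. For every $p\ge2+1/q$, some run with $\lambda_k=(k+1)^{-1/p}$ leaves every compact set.*

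*Proof.* **Coordinates.** The space consists of the negative lines for the Hermitian form $|Z_3|^2-\operatorname{Re}(Z_1\bar Z_2)$; see [6]. Represent them by $(e^w,e^{-w},\zeta)$, where $w=\xi+i\eta$, $|\eta|<\pi/4$ and $\Delta:=\cos2\eta-|\zeta|^2>0$. The metric is
$$\|\dot x\|^2=\frac{|\dot\zeta|^2+|\dot w|^2\cos2\eta}{\Delta}+|\omega|^2,\qquad\omega:=\frac{\bar\zeta\dot\zeta-i\dot w\sin2\eta}{\Delta}.$$
It follows that
$$\Delta^2\bigl(\langle\dot x,\partial_\xi\rangle+i\langle\dot x,\partial_\eta\rangle\bigr)=(1-|\zeta|^2\cos2\eta)\dot w+i\bar\zeta\dot\zeta\sin2\eta.\tag{3.7}$$
Unit speed geodesics have lifts satisfying $\ddot Z=Z$ with $\dot Z$ orthogonal to $Z$. In our coordinates this gives
$$\ddot w=-2\omega\dot w,\qquad\ddot\zeta=\dot w^2\zeta-2\omega\dot\zeta.\tag{3.8}$$
The set $S=\{\eta=0,\ \zeta=0\}$ is a geodesic, and its transvections are the translations in $\xi$. Near $S$ we have $d_S\asymp|\eta|+|\zeta|$.

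**The function.** Define
$$G(\zeta)=|\zeta|+2\max_{\varpi^3=1}\operatorname{Re}(\varpi\zeta),\qquad\chi=\eta-|\zeta|^{1/q},\qquad\Phi=G^2(1+K\chi^2).$$
We claim that $\Phi$ is convex on some tube $\{d_S\le r\}$ if $K\ge4$ is large enough.

Near a point with $\zeta\ne0$, the function $\Phi$ is a maximum of rotated copies of $P(1+K\chi^2)$, where $P=(|\zeta|+2\operatorname{Re}\zeta)^2$ on the sector $|\arg\zeta|<\pi/2$. On this sector $P\asymp|\zeta|^2$, $\nabla^2P\ge cI$ and $\langle\nabla P,\zeta\rangle=2P$. Put $Q=|\dot\zeta|^2+|\zeta|^2|\dot w|^2$. By (3.8), along geodesics and as $d_S\to0$,
$$\ddot P\ge c|\dot\zeta|^2+2P\dot\xi^2-CP(|\dot\xi\dot\eta|+\dot\eta^2)-o(Q)\ge c|\dot\zeta|^2+P\dot\xi^2-C_1P\dot\eta^2-o(Q).$$
For $j=0,1,2$, the function $P|\zeta|^{j/q}$ has first derivative $O(|\zeta|^{1+j/q}|\dot\zeta|)$ and second derivative $O(|\zeta|^{j/q}Q)$. Moreover $P\ddot\eta=o(Q)$. Expanding $\chi^2$, we get
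$$\tfrac{d^2}{dt^2}(P\chi^2)=2P\dot\eta^2+o(Q).$$
For $K\ge C_1$ and small $r$, this proves local convexity where $\zeta\ne0$. Where $\zeta=0$, the continuous function $\Phi\ge0$ attains its minimum. The claim follows.

Set
$$f=\max\{\Phi,\ \epsilon d_S^{2q},\ L(d_S-r/2)\}\quad\text{on }\{d_S\le r\},\qquad f=L(d_S-r/2)\quad\text{elsewhere}.$$
Here $\epsilon\in(0,1]$ will be chosen below, and $L$ is so large that the third term strictly dominates on $\{d_S=r\}$. Then $f$ is convex and Lipschitz. It satisfies (A), and (2.6) holds with $m=2$.

**An attracting triangle.** For $u\in\mathbb C$ with $\phi=\arg u\in(0,\pi/3)$, let $\psi\in(0,\phi)$ be the argument of $\nabla G(u)=e^{i\phi}+2$. Put
$$\mathcal T(u)=e^{-2\pi i/3}(u-e^{i\psi}).$$
At $\phi_*=\pi/6+\arcsin(1/4)$ we have $\psi=\phi_*-\pi/6$. So $u_*=e^{i\phi_*}/\sqrt3$ is a fixed point of $\mathcal T$. The derivative of $\mathcal T$ there has determinant $b$ and trace $-b$, where
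$$b=1-\frac32\frac{d\psi}{d\phi}=1-\frac32\cdot\frac{1+2\cos\phi_*}{5+4\cos\phi_*}\in(0,1).$$
Its eigenvalues have modulus $\sqrt b<1$. Hence there is a compact neighborhood $U$ of $u_*$, contained in $\{0<\arg u<\pi/3,\ 1/2<|u|<1\}$, with $\mathcal T(U)\subset\operatorname{int}U$.

**The iterates.** We first run the method on $\Phi$. We show that the conditions
$$u_k:=e^{-2\pi ik/3}\zeta_k/\lambda_k\in U,\qquad\theta_k:=\eta_k/\lambda_k^{1/q}\in[1/4,4]\tag{3.9}$$
pass from $k$ to $k+1$ once $k$ is large. All error terms below are uniform under (3.9).

Write $\bar u_ke^{i\psi(u_k)}=\gamma_k-i\gamma_k'$. Both $\gamma_k=G(u_k)/|\nabla G(u_k)|$ and $\gamma'_k$ lie between positive constants. The initial velocity $\dot x=s^k$ satisfies
$$\dot\zeta=-\frac{\nabla G}{|\nabla G|}+o(1),\qquad\langle\dot x,\partial_\xi\rangle=0,\qquad\langle\dot x,\partial_\eta\rangle=-(1+o(1))K\chi\lambda_k\gamma_k.$$
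Now (3.7) determines $\dot w$. By (3.8), during the step $\dot\zeta$ changes by $o(1)$, and $\dot w$ changes by a factor $1+o(1)$. Since $p>2$, we also have $\lambda_k/\lambda_{k+1}=1+o(\lambda_k^2)$. Consequently
$$\begin{aligned}u_{k+1}&=\mathcal T(u_k)+o(1),\\ \theta_{k+1}&=\theta_k+\lambda_k^2\gamma_k\bigl(K|u_k|^{1/q}-(K-2)\theta_k+o(1)\bigr),\\ \xi_{k+1}&=\xi_k+\bigl(2\theta_k\gamma'_k+o(1)\bigr)\lambda_k^{2+1/q}.\end{aligned}$$
The first line gives $u_{k+1}\in U$. By the second, $\theta_k$ changes by $o(1)$, increases when $\theta_k\le1/3$, and decreases when $\theta_k\ge3$. So (3.9) persists from some index $k_0$ on. Choose $x^{k_0}$ satisfying it. The third line gives $\xi_k\to\infty$, because $\sum\lambda_k^{2+1/q}=\infty$.

Under (3.9) we have $\Phi\ge\lambda_k^2$ and $d_S^{2q}\le C\lambda_k^2$, with $C$ independent of $p$. If $\epsilon<1/C$ and $k_0$ is large, then $f=\Phi$ near each $x^k$, $k\ge k_0$. These points are therefore iterates for $f$.

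It remains to construct the earlier iterates. Given $x^{k+1}$, let $x^k$ maximize $f$ on the closed ball of radius $\lambda_k$ about $x^{k+1}$. Then $x^k\notin S$, so its subgradients are nonzero. By (2.5), $x^k$ lies on the boundary sphere, and every subgradient there is an outward normal. The step from $x^k$ thus leads to $x^{k+1}$. Backward induction produces $x^0$. ∎

## 4. Conclusions

The linear manifold case of Shepilov's theorem has two conclusions, and curvature separates them. For invariant Lipschitz convex functions on a symmetric Hadamard manifold, the iterates always approach $S$. They converge to the projection of the initial point when $S$ is reflective, which explains the example in [2]. In general, the step-sizes $(k+1)^{-1/p}$, $p\ge1$, give convergence for all such functions satisfying $(E_q)$ if and only if $p<2+1/q$.

Two points are not settled here. For $q>1$, we do not know whether the endpoint condition $\sum\lambda_k^{2+1/q}<\infty$ suffices, as it does for $q=1$. Also, the step-sizes in Theorem 3.9 oscillate by bounded factors, and we do not know whether a sum of Busemann functions with a minimizer admits a divergent run with nonincreasing step-sizes.
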